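# Time and Geometry Separate: Minimax Dynamic Regret for Every Metric Variability Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds are usually proved for one measure of comparator variability and one geometry at a time. We determine the minimax dynamic regret of online linear optimization *in every normed space and for every variability measure that is monotone in the distances between comparators*, up to a factor polylogarithmic in the horizon and independent of the dimension. It is a sum of two terms. One is the Rademacher complexity of a class of real sequences, and does not involve the space. The other is the static regret of the space, summed over separated groups of rounds. We prove a similar formula for decoupled guarantees $R_T(u)\le f(u)\sqrt{\sum_t\|g_t\|_*^2}$. Wherever such a guarantee holds in the static case, a shattering condition on the real line decides which measures $f$ admit one. The upper bounds use static learners as black boxes, through a decomposition of any comparator sequence into random Lipschitz maps to a star.

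## 1 Introduction

In *Online Linear Optimization* (OLO) over a normed space $X$, a learner chooses $w_t\in X$ in rounds $t=1,\dots,T$, then observes $g_t\in X^*$ and pays $\langle g_t,w_t\rangle$. Convex losses reduce to this case by taking subgradients. The *dynamic regret* against $u=(u_1,\dots,u_T)$ is

$$R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle ,$$

and *static* regret is the case of a constant sequence. No learner competes with all sequences, so every guarantee involves a measure of variability. The classical one is the path-length $P=\sum_t\|u_t-u_{t-1}\|$. In a Euclidean ball of radius $D$, the optimal regret is of order $\sqrt{TD(D+P)}$ [Zinkevich, 2003; Zhang et al., 2018].

Jacobsen and Orabona [2024] asked which other measures can play this role, and at what price. They recast dynamic regret as static regret in the space of sequences and determined the price of weighted Euclidean norms, up to logarithms. In particular, they ruled out the ideal bound in terms of the squared path-length. They left open what happens beyond weighted norms.

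We answer this for all *metric* measures, in all geometries. Put $u_0=0$ and $\rho_u(s,t)=\|u_s-u_t\|$. A measure is metric if it has the form $f(u)=\Phi(\rho_u)$ for a nondecreasing functional $\Phi$ on pseudometrics. That is, moving the comparators closer together never increases it. Examples are the path-length, the squared path-length, the $p$-variation, the numbers of switches and of distinct comparators, seasonal variation $\min_p\sum_{t\ge p}\|u_t-u_{t-p}\|$, and monotone combinations of these. Neither convexity nor invariance under time shifts is required.

**Contributions.** Let $r(n)$ be the minimax static regret of $X$ over $n$ rounds. For any constraint $f(u)\le b$ with $f$ metric, we prove

$$\text{minimax dynamic regret}=\tilde\Theta\Big(\ \underbrace{\mathbb E\sup_{x\in\mathbb R^T:\ f(x)\le b}\ \sum_t\sigma_tx_t}_{\text{time}}\ +\ \underbrace{\sup\ \Delta\sum_j r(|B_j|)}_{\text{geometry}}\ \Big).$$

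Here the $\sigma_t$ are independent random signs. The second supremum is over groups of rounds $B_1,B_2,\dots$ that the constraint allows to lie $\Delta$ apart from each other and from the origin. The lower bound is in Section 3. The upper bound, in Section 4, is larger by $O(\log^{7/2}T)$, and one algorithm attains it for all $b$ at once, up to a further logarithm.

Two spaces with the same static regret therefore have the same dynamic regret, up to logarithms, for every metric measure. If $r(n)=O(\sqrt n)$, random signs on a line are nearly the worst adversary.

Section 4.1 gives the corresponding characterization of the decoupled guarantees that Jacobsen and Orabona sought. Section 5 derives explicit rates and shows that two natural strengthenings of our theorems fail by polynomial factors. Our general algorithm takes exponential time. For Euclidean spaces we also give an oracle-efficient one that loses a single logarithm.

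**Related Work.** Unconstrained dynamic regret in Euclidean space has been approached by mirror descent [Jacobsen and Cutkosky, 2022], dictionaries [Zhang et al., 2023], weighted norms [Jacobsen and Orabona, 2024] and kernels [Jacobsen et al., 2025]. Path-length bounds have also been reduced to interval or switching regret [Luo and Schapire, 2015; Y.-H. Wang et al., 2026; Y. Wang et al., 2026]. The last of these writes a comparator as the mean of a random sequence with few switches, and our decomposition is in the same spirit. Intervals cannot express that a comparator returns to an earlier position, a phenomenon studied for experts by Bousquet and Warmuth [2002].

On the line, the minimax regret against any class is its Rademacher complexity [Cover, 1965]. In general it is a sequential Rademacher complexity [Rakhlin et al., 2015], which for static regret is governed by martingale type [Srebro et al., 2011]. That quantity is a supremum over adaptive strategies in $X^*$, and our theorems evaluate it. Vector contraction inequalities [Maurer, 2016; Foster and Rakhlin, 2019] also compare vector and scalar classes, but their coordinatewise forms pay for the dimension.

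Our proofs borrow several ideas. Random partitions of metric spaces come from Bartal [1996] and Lee and Naor [2005], and random shifts from Miller et al. [2013]. We encode labels by output codes [Dietterich and Bakiri, 1995], chain experts as in Cesa-Bianchi and Lugosi [1999], and aggregate by betting and by adding iterates [Orabona and Pál, 2016; Cutkosky, 2019].

**Notations.** The space $X\ne\{0\}$ is real and finite-dimensional, with unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. The horizon $T\ge2$ is known. We set

$$N=T+1,\qquad L=\ln N,\qquad J=\lceil 2\log_2N\rceil,\qquad V_t=\textstyle\sum_{s\le t}\|g_s\|_*^2 .$$

The letter $C$ denotes universal positive constants that may change between occurrences. Inequalities between vectors hold entrywise. We use Khintchine's inequality in the form $\mathbb E|\sum_t\sigma_tx_t|\ge\|x\|_2/\sqrt2$.

## 2 A reduction to stars

We first describe constraints without reference to the space.

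**Definition 1.** A *budget* is a set $\mathcal D$ of pseudometrics on $\{0,\dots,T\}$ such that $D:=\sup_{\rho\in\mathcal D}\max_t\rho(0,t)$ is positive and finite. It defines the classes

$$\mathcal U_X=\{u\in X^T:\rho_u\le\rho\text{ for some }\rho\in\mathcal D\},\qquad \mathcal S=\mathcal U_{\mathbb R}.$$

Sets $B_1,\dots,B_m\subseteq[T]$ are *$\Delta$-separated* if, for a single $\rho\in\mathcal D$, any two of $\{0\},B_1,\dots,B_m$ are at $\rho$-distance at least $\Delta>0$.

The constraint $f\le b$ corresponds to the budget $\{\Phi\le b\}$. The class $\mathcal S$ is symmetric and contains $\rho(0,\cdot)$ for each $\rho\in\mathcal D$.

**Definition 2.** A *$\Delta$-star* is a matrix $\xi\in[0,\Delta]^{T\times T}$ with rows $\xi_t$, and with the convention $\xi_0=0$, such that for a single $\rho\in\mathcal D$:

1. $\|\xi_s-\xi_t\|_1\le\rho(s,t)$ for all $s,t$;
2. the nonempty column supports $\{t:\xi_{tj}>0\}$ are $\Delta$-separated under $\rho$.

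For $c\in\mathbb B^T$, let $\xi c$ be the sequence $(\xi c)_t=\sum_j\xi_{tj}c_j$.

Each row of a star has at most one nonzero entry. Thus $\xi_t$ lies on one leg of a star-shaped tree, and $c$ gives each leg a direction in $X$. The matrix $\xi$ carries the temporal information, while $c$ is static. The next result says that such sequences generate all others.

**Proposition 1.** *Let $\Delta_i=2^{-i}D$. There is a number $\Gamma=CL$ such that every $u\in\mathcal U_X$ can be written as*

$$u=\Gamma\sum_{i=1}^Ja^i+e,\qquad \max_t\|e_t\|\le CD/T,$$

*where $a^i$ lies in the convex hull of $\{\xi c:\ \xi\text{ a }\Delta_i\text{-star},\ c\in\mathbb B^T\}$.*

The proof is in Appendix A. Stars are useful because a few real sequences describe them. Write $d_t(\xi,\xi')=\|\xi_t-\xi_t'\|_1$.

**Lemma 1.** *With $k=\lceil16L\rceil$, there are maps $x^1,\dots,x^k$ from stars to $\mathcal S$ such that*

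$$d_t(\xi,\xi')\le\frac4k\sum_{a=1}^k|x^a(\xi)_t-x^a(\xi')_t|.$$

*Proof.* Two random words in $\{\pm1\}^k$ differ in fewer than $k/4$ places with probability at most $e^{-k/8}\le N^{-2}$. So there are words $b_1,\dots,b_T$ that pairwise differ in at least $k/4$ places. Put $x^a(\xi)_t=\sum_j\xi_{tj}b_j(a)$. This sequence is in $\mathcal S$ by property 1.

If $\xi_t$ and $\xi'_t$ lie on the same leg, or one is zero, every summand equals $d_t(\xi,\xi')$. Otherwise at least a quarter of them do. ∎

## 3 Lower bounds for metric variability

We study two values of the game.

- $\mathrm{Reg}(X,\mathcal D)$ is the minimax value of $\sup_{u\in\mathcal U_X}R_T(u)$ when $\|g_t\|_*\le1$.
- $\mathrm{Dec}(X,\mathcal D)$ is the infimum of all $K$ such that some learner guarantees $R_T(u)\le K\sqrt{V_T}$ for all $u\in\mathcal U_X$ and all gradients.

Their static counterparts, for $n$ rounds and a fixed comparator in $\mathbb B$, are $r(n)$ and $\kappa(n)$, with $r(0)=\kappa(0)=0$. The following facts are proved in Appendix D.

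**Lemma 2.** *Consider the static game with $n$ rounds.*

*(a) When $\|g_t\|_*\le1$, some learner with $\|w_t\|\le2$ has regret at most $r(n)$. Some adversary forces regret at least $r(n)$, whatever vectors are played.*

*(b) For arbitrary gradients, some learner with $\|w_t\|\le2$ has regret at most $C\kappa(n)\sqrt{V_n}$. Some adversary forces regret at least $V_n/2+\kappa(n)^2/C$, whatever vectors are played.*

*(c) The functions $r$ and $\kappa^2$ are nondecreasing and subadditive, and $r(n)\ge\sqrt{n/2}$.*

A set $I\subseteq[T]$ is *$\delta$-shattered* if there are thresholds $\theta_t$ such that, for each sign pattern $\sigma$, some $x\in\mathcal S$ has $\sigma_t(x_t-\theta_t)\ge\delta$ for all $t\in I$. The two *time* terms are

$$\mathfrak R=\mathbb E\sup_{x\in\mathcal S}\sum_t\sigma_tx_t,\qquad \mathfrak F=\sup\{\delta\sqrt{|I|}:I\text{ is }\delta\text{-shattered}\}.$$

They do not depend on $X$. Both are at least $D$, since $\pm\rho(0,\cdot)\in\mathcal S$. The two *geometry* terms are

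$$W=\sup\ \Delta\sum_jr(|B_j|),\qquad W_2=\sup\ \Delta\Big(\sum_j\kappa(|B_j|)^2\Big)^{1/2},$$

where the suprema run over all $\Delta$ and all $\Delta$-separated families.

**Theorem 1.** *For every space and every budget,*

$$\mathrm{Reg}(X,\mathcal D)\ge\max\{\mathfrak R,W/2\},\qquad \mathrm{Dec}(X,\mathcal D)\ge\max\{\mathfrak F,W_2/C\}.$$

*Proof.* Fix unit vectors $v\in X$ and $g\in X^*$ with $\langle g,v\rangle=1$. Then $(x_tv)_t\in\mathcal U_X$ for every $x\in\mathcal S$. Against $g_t=-\sigma_tg$ the learner's expected loss is zero, so its expected worst-case regret is at least $\mathfrak R$. Playing these gradients only on a $\delta$-shattered set $I$ gives expected regret at least $\delta|I|$ with $V_T=|I|$. Hence $\mathrm{Dec}\ge\mathfrak F$.

Now let $B_1,\dots,B_m$ be $\Delta$-separated under $\rho$. For $c_j\in\mathbb B$, define

$$u_t=\sum_j\big(\Delta/2-\rho(t,B_j)\big)_+\,c_j. \tag{1}$$

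At most one term is nonzero, $u_0=0$, and $u_t=\Delta c_j/2$ on $B_j$. If $s$ and $t$ activate different terms $j$ and $j'$, then

$$\|u_s-u_t\|\le\Delta-\rho(s,B_j)-\rho(t,B_{j'})\le\rho(s,t).$$

In the other cases the same bound holds because $\rho(\cdot,B_j)$ is 1-Lipschitz. So $u\in\mathcal U_X$.

On each $B_j$, run a separate adversary from Lemma 2(a) against the plays $2w_t/\Delta$. Use zero gradients elsewhere. The best choice of the $c_j$ gives regret at least $\frac\Delta2\sum_jr(|B_j|)$.

For the last bound, use the adversaries of Lemma 2(b) and multiply their gradients by $\Delta/2$. This gives $R_T(u)-V_T/2\ge\frac{\Delta^2}{4C}\sum_j\kappa(|B_j|)^2$. A guarantee $R_T(u)\le K\sqrt{V_T}$ makes the left side at most $K^2/2$. ∎

## 4 Dynamic regret in any normed space via static learners

We now show that these are the only obstructions. Lemma 1 turns covers of $\mathcal S$ into covers of the set of stars. The details are in Appendix B.

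**Lemma 3.** *Fix $\Delta\le D$. For $\ell=0,\dots,J$ there are maps $\xi\mapsto\xi^\ell$ from $\Delta$-stars to $\Delta$-stars, with $\xi^0=0$, of each of the following two kinds.*

*(a) The map $\xi\mapsto\xi^\ell$ takes at most $\exp(CL4^\ell)$ values. Moreover, $d(\xi,\xi^\ell)\le p+q$ for some $p,q\in\mathbb R^T_+$ with $\|p\|_1\le C\mathfrak R$ and $\|q\|_2\le4\cdot2^{-\ell}\mathfrak R$.*

*(b) The map $\xi\mapsto\xi^\ell$ takes at most $\exp(CL^34^\ell\mathfrak F^2/D^2)$ values, and $\max_td_t(\xi,\xi^\ell)\le4\cdot2^{-\ell}D$.*

> **Algorithm 1: Dynamic regret from static learners**
>
> **Input:** the maps of Lemma 3, static learners, and a master algorithm for experts.
>
> **Initialize:** for $i,\ell\in[J]$, let $\mathcal E_{i\ell}=\{\xi^\ell-\xi^{\ell-1}:\xi\text{ a }\Delta_i\text{-star}\}$. For each $\zeta\in\mathcal E_{i\ell}$ and each column $j$, create a static learner for the rounds $I_j^\zeta=\{t:\zeta_{tj}\ne0\}$.
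>
> **For** $t=1,\dots,T$:
> 1. Expert $\zeta$ proposes $y_t^\zeta=\sum_j\zeta_{tj}v_t^{\zeta,j}$, where $v_t^{\zeta,j}$ is the play of its $j$-th static learner.
> 2. One master for each $(i,\ell)$ combines the experts of $\mathcal E_{i\ell}$ into $w_t^{i\ell}$.
> 3. Play $w_t=\Gamma\sum_{i,\ell}w_t^{i\ell}$ and observe $g_t$.
> 4. Send $g_t$ to the masters. If $\zeta\in\mathcal E_{i\ell}$ and $t\in I^\zeta_j$, send $\zeta_{tj}g_t/\Delta_i$ to the static learner $(\zeta,j)$.

**Theorem 2.** *Let $\|g_t\|_*\le1$. For every space, budget and $\epsilon>0$, an instance of Algorithm 1 guarantees $R_T(0)\le\epsilon$ and, for all $u\in\mathcal U_X$,*

$$R_T(u)\le\epsilon+CL^3W+CL^{7/2}\,\mathfrak R\ln(e+\mathfrak R/\epsilon).$$

*In particular,*

$$\tfrac13(\mathfrak R+W)\le\mathrm{Reg}(X,\mathcal D)\le CL^{7/2}(\mathfrak R+W).$$

We use the following master, analyzed in Appendix B.

**Lemma 4.** *Suppose $\|g_t\|_*\le1$, and each expert $\zeta$ in a finite set $\mathcal E$ proposes $y_t^\zeta$ with a known bound $\|y_t^\zeta\|\le a_t^\zeta$. For any $\lambda,\epsilon'>0$, some master has cumulative loss at most $\epsilon'$, plays vectors of norm at most $2^t\epsilon'$, and has regret against expert $\zeta$ at most*

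$$\epsilon'+\frac1\lambda\ln\frac{|\mathcal E|}{\lambda\epsilon'}+\frac1\lambda\sum_t\ln\cosh(\lambda a_t^\zeta).$$

*Proof of Theorem 2.* Use Lemmas 2(a), 3(a) and 4, with $\epsilon'=\epsilon/(\Gamma J^2)$ and with $\lambda=\sqrt L\,4^\ell/\mathfrak R$ at level $\ell$. Summing the losses of the masters gives $R_T(0)\le\epsilon$.

Regret is affine in the comparator. By Proposition 1,

$$R_T(u)\le\Gamma\sum_{i=1}^J\ \sup_{\xi,c}\ \sum_t\Big\langle g_t,\sum_\ell w_t^{i\ell}-(\xi c)_t\Big\rangle+\frac{CD}T\sum_t\|g_t\|_*, \tag{2}$$

where $\xi$ ranges over $\Delta_i$-stars. Fix $i,\xi,c$ and write $\Delta=\Delta_i$. We telescope

$$\xi=\sum_{\ell=1}^J(\xi^\ell-\xi^{\ell-1})+(\xi-\xi^J)$$

and bound three kinds of terms.

*Experts.* Let $\zeta=\xi^\ell-\xi^{\ell-1}$. Then

$$\sum_t\langle g_t,y_t^\zeta-(\zeta c)_t\rangle=\Delta\sum_j\sum_{t\in I_j^\zeta}\Big\langle\frac{\zeta_{tj}g_t}\Delta,\ v_t^{\zeta,j}-c_j\Big\rangle. \tag{3}$$

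Since $|\zeta_{tj}|\le\Delta$, this is at most $\Delta\sum_jr(|I_j^\zeta|)$. The set $I_j^\zeta$ lies in the union of the $j$-th column supports of $\xi^\ell$ and $\xi^{\ell-1}$. Each of these stars has $\Delta$-separated supports. By Lemma 2(c), (3) is at most $2W$.

*Masters.* Take $a_t^\zeta=2\|\zeta_t\|_1$. Lemma 3(a) gives $\ln|\mathcal E_{i\ell}|\le CL4^\ell$. It also gives $a^\zeta\le p+q$ with $\|p\|_1\le C\mathfrak R$ and $\|q\|_2\le24\cdot2^{-\ell}\mathfrak R$. For $a,b\ge0$ we have $\ln\cosh(a+b)\le a+b^2/2$. So the master's regret against $\zeta$ is at most

$$\epsilon'+\frac1\lambda\ln\frac{|\mathcal E_{i\ell}|}{\lambda\epsilon'}+\|p\|_1+\frac\lambda2\|q\|_2^2\ \le\ \epsilon'+C\sqrt L\,\mathfrak R\ln(e+\mathfrak R/\epsilon).$$

*Remainder.* The term $(\xi-\xi^J)c$ contributes at most $\sum_td_t(\xi,\xi^J)\le C\mathfrak R+4\sqrt T\,2^{-J}\mathfrak R\le C\mathfrak R$.

Sum over $i$ and $\ell$ in (2), using $\Gamma J^2\le CL^3$ and $D\le\mathfrak R$. The final claim follows from $\epsilon=\mathfrak R$ and Theorem 1. ∎

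The variability of the comparator need not be known.

**Corollary 1.** *Let $f=\Phi(\rho_{\cdot})$ be a metric measure, and let $Q(b)$ be the value of $\mathfrak R+W$ for $\{\Phi\le b\}$. For every $\epsilon>0$, one learner guarantees for all $u\in X^T$*

$$R_T(u)\le CL^{7/2}\big(\epsilon+Q(f(u))\big)\ln\big(e+Q(f(u))/\epsilon\big).$$

*Proof.* For $k\ge1$, let $\mathcal D_k$ be the union of the sets $\{\Phi\le b\}$ with $Q(b)\le2^k\epsilon$. The union is nested, so it also has $\mathfrak R+W\le2^k\epsilon$.

Run Theorem 2 on each nontrivial $\mathcal D_k$ with parameter $2^{-k}\epsilon$, and add the plays. The series converges by the norm bound in Lemma 4. Compare the first instance with $2^k\epsilon\ge Q(f(u))$ to $u$, and all others to $0$. ∎

**Remark 1.** The constraint reduction of Cutkosky and Orabona [2018] transfers our upper bounds to any closed convex domain, at the cost of a constant factor.

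### 4.1 Decoupling Variance from Variability

The same construction characterizes the guarantees that adapt to the gradients.

**Theorem 3.** *For every space and every budget,*

$$\tfrac1C(\mathfrak F+W_2)\le\mathrm{Dec}(X,\mathcal D)\le CL^3W_2+CL^{9/2}\,\mathfrak F .$$

*Proof.* The lower bound is Theorem 1. For the upper bound, run Algorithm 1 with Lemmas 2(b) and 3(b), and with AdaHedge as master. On loss vectors $z_t\in\mathbb R^{\mathcal E}$, AdaHedge has regret at most $C\sqrt{\ln(e|\mathcal E|)\sum_t\|z_t\|_\infty^2}$ [de Rooij et al., 2014].

Each round lies in at most two of the sets $I_j^\zeta$. By Cauchy–Schwarz and Lemma 2(c), (3) is at most

$$C\Delta\Big(\sum_j\kappa(|I_j^\zeta|)^2\Big)^{1/2}\sqrt{2V_T}\le CW_2\sqrt{V_T}.$$

Every expert at level $\ell$ satisfies $\|y_t^\zeta\|\le24\cdot2^{-\ell}D$, and $\ln(e|\mathcal E_{i\ell}|)\le CL^34^\ell\mathfrak F^2/D^2$. So each master has regret at most $CL^{3/2}\mathfrak F\sqrt{V_T}$.

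The remainder $(\xi-\xi^J)c$ and the last term of (2) each contribute at most $CD\sqrt{V_T}$. Summing over $i$ and $\ell$ completes the proof. ∎

**Remark 2.** This learner plays vectors of norm at most $CL^2D$. Suppose $f$ is positively homogeneous and $\|g_t\|_*\le G$. Use it, for the budget $f\le1$, as the direction learner in the one-dimensional reduction of Cutkosky and Orabona [2018]. The result is $R_T(u)\le\epsilon+\tilde O\big(f(u)(\mathfrak F+W_2)(\sqrt{V_T}+G)\big)$ for all $u$, where $\tilde O$ also hides the usual parameter-free logarithm.

## 5 Recovering and Extending Known Guarantees

The space enters our formulas only through $r$ and $\kappa$. This has the following consequence.

**Corollary 2.** *Let $A\ge1$, and let $\mathcal D$ be any budget.*

*(a) If $r_X(n)\le A\,r_Y(n)$ for all $n\le T$, then $\mathrm{Reg}(X,\mathcal D)\le CAL^{7/2}\,\mathrm{Reg}(Y,\mathcal D)$.*

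*(b) If $r(n)\le A\sqrt n$ for all $n\le T$, then $\mathfrak R\le\mathrm{Reg}(X,\mathcal D)\le CAL^{7/2}\,\mathfrak R$.*

*(c) If $\kappa(T)\le A$, then $\mathfrak F\le\mathrm{Dec}(X,\mathcal D)\le CAL^{9/2}\,\mathfrak F$.*

*Proof.* Part (a) is immediate from Theorem 2. For the others, take scalars $c_j=\pm1$ in (1). Khintchine's inequality gives $\mathfrak R\ge\frac\Delta2\sum_j\sqrt{|B_j|/2}$, so $W\le CA\mathfrak R$ in (b). One round from each $B_j$ forms a $\Delta/2$-shattered set, so $W_2\le2A\mathfrak F$ in (c). ∎

Part (c) applies to $\ell_p$ and Schatten-$p$ spaces for $1<p\le2$, with $A=O((p-1)^{-1/2})$, and to $\ell_1^d$, with $A=O(\sqrt{\ln 2d})$. In all of them, one test decides whether a metric measure admits a decoupled guarantee up to polylogarithmic factors: *real sequences of variability at most one must not shatter any $m$ rounds with margin much larger than $1/\sqrt m$.*

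The squared path-length fails this test, since the ramps $\pm t/\sqrt T$ shatter the last round with margin $\sqrt T$. Maximizing over subsequences repairs it. Let

$$\mathrm{Var}_2(u)=\max_{0=t_0<t_1<\dots<t_m\le T}\ \sum_{k=1}^m\|u_{t_k}-u_{t_{k-1}}\|^2 .$$

Suppose $\{\mathrm{Var}_2\le b\}$ $\delta$-shatters $m$ rounds, and let $x,x'$ realize the two alternating patterns. Then $2\delta\sqrt m\le\mathrm{Var}_2(x-x')^{1/2}\le2\sqrt b$, so $\mathfrak F\le\sqrt b$. Regret $\tilde O(A\sqrt{bV_T})$ is therefore achievable whenever $\kappa(T)\le A$. In Euclidean space this also follows from the Haar bound of Jacobsen and Orabona.

The next rates hold in every normed space. They are proved in Appendix C.

**Corollary 3.** *Let $D\le M\le P\le DT$, and restrict to sequences with $\max_t\|u_t\|\le D$.*

*(a) Suppose the path-length is at most $P$, and the minimum spanning tree of $u_0,\dots,u_T$ has length at most $M$. Then the minimax regret is*

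$$\tilde\Theta\Big(\sqrt{TDP}+M\,r\big(\lceil TD/M\rceil\big)\Big).$$

*(b) Under the constraint $\sum_t\|u_t-u_{t-1}\|^2\le P^2/T$, the minimax regret is $\tilde\Theta\big(P\,r(\lceil TD/P\rceil)\big)$. This is also the rate for path-length $P$.*

By (a), the geometry is charged only for new ground, and retraced ground costs what it would on a line. In $\ell_\infty^d$, where $r(n)\le C\sqrt{dn}$, the regret is $\tilde O(\sqrt{TD(P+dM)})$ in place of $\sqrt{dTDP}$. By (b), in no geometry does the squared path-length improve, beyond logarithms, on what Cauchy–Schwarz already gives.

### 5.1 Euclidean Spaces and the Limits of the Characterization

Euclidean spaces allow a simpler reduction that covers more measures. Fix $a^1,\dots,a^n\in\mathbb R^T$ and a nonempty set $\mathcal D\subseteq\mathbb R_+^n$. Let $\mathcal U_X$ consist of all $u$ for which some $\rho\in\mathcal D$ satisfies $\|\sum_ta^i_tu_t\|\le\rho_i$ for every $i$. Define $\mathcal S$ and $\mathfrak R$ as before, and assume $\mathfrak R<\infty$. This includes all budgets, higher-order differences, and the weighted norms given by $\mathbf S\otimes\mathbf I_d$ in Jacobsen and Orabona [2024].

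**Proposition 2.** *For such a class in Euclidean space, the minimax regret lies between $\mathfrak R$ and $C\ln(nT)\,\mathfrak R$. An unbiased estimate of each play can be computed in polynomial time from two evaluations of the support function of $\mathcal S$.*

Some restriction on the measure is necessary. Consider the non-metric constraint $\sup_{\|a\|_2\le1}\|\sum_ta_tu_t\|\le1$. On the line, playing zero gives regret at most $\sqrt T$. In $\ell_2^T$ the constraint allows $u_t=\pm\mathbf e_t$, so the regret is at least $T$. Both spaces have $r(n)=\Theta(\sqrt n)$.

One might also hope to refine Theorems 2 and 3 to a bound by the *empirical* Rademacher complexity, as Foster et al. [2017] obtain for static regret in UMD spaces. This fails already on the line.

**Proposition 3.** *For $T=m^3$ with $m\ge2$, there is a budget with the following property. Every learner on $\mathbb R$ has regret at least $m^{3/2}/\sqrt8$ on some $g\in\{-1,0,1\}^T$ for which $\mathbb E\sup_{x\in\mathcal S}\sum_t\sigma_tg_tx_t\le9m$. The ratio is $\Omega(T^{1/6})$.*

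Both propositions are proved in Appendix C.

## 6 Conclusion

For metric variability measures, dynamic regret splits into a problem on the real line and a collection of static problems in the original space. This determines the minimax regret and the best decoupled guarantee up to polylogarithmic factors.

We do not know the optimal powers of $\log T$. Algorithm 1 enumerates exponentially many experts, and it is open when this can be avoided outside Euclidean space. We also do not characterize guarantees that couple $\|g_t\|_*$ with $u_t$ round by round.

## A Proofs for Section 2 (A reduction to stars)

### A.1 Proof of Proposition 1

Write $\rho=\rho_u$. Both star properties survive an increase of the pseudometric, so it suffices to verify them for $\rho$.

**A race at scale $\Delta$.** Give each $z\in\{0,\dots,T\}$ an independent Poisson process on $(0,\infty)$. Its rate is $\omega_0=N^4$ for $z=0$, and $\omega_z=1$ otherwise. At a point $t$, an arrival $\tau$ owned by $z$ has *score* $\rho(t,z)+\Delta\ln\tau$. Let $z(t)$ be the owner of the lowest score, and let $m(t)$ be the gap between the two lowest scores.

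For fixed $t$, the numbers $\exp(\text{score}/\Delta)$ form a superposition of Poisson processes with rates $\omega_ze^{-\rho(t,z)/\Delta}$. Owners are independent of arrival times, and the ratio of the first two arrival times is uniform on $(0,1)$. Hence

$$\mathbb P(z(t)=z)\propto\omega_ze^{-\rho(t,z)/\Delta},$$

and $m(t)$ is exponential with mean $\Delta$ and *independent of $z(t)$*. The normalizing constant is at least $1$, from the term $z=t$, and at least $N^4e^{-\rho(t,0)/\Delta}$, from the term $z=0$. Therefore

$$\mathbb P\big(\rho(t,z(t))>8L\Delta\big)\le N^{-3},\qquad \mathbb P\big(z(t)\ne0\big)\le N^{-3}e^{\rho(0,t)/\Delta}. \tag{4}$$

Each score is 1-Lipschitz in $t$, and so are the lowest and the second lowest. If $z(s)\ne z(t)$, then $m(s)$ is at most the lead at $s$ of the winner at $s$ over the winner at $t$, and symmetrically for $m(t)$. Adding these two bounds gives the second part of

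$$|m(s)-m(t)|\le2\rho(s,t),\qquad\quad z(s)\ne z(t)\ \Rightarrow\ m(s)+m(t)\le2\rho(s,t). \tag{5}$$

**Telescoping.** Let $v_t^\Delta=\mathbb E\,u_{z(t)}$. By (4),

$$\|v_t^{\Delta_0}\|\le3DN^{-3},\qquad \|v_t^{\Delta_J}-u_t\|\le8LDN^{-2}+2DN^{-3}.$$

Both are at most $CD/T$. It remains to write each $v^\Delta-v^{2\Delta}$ as $\Gamma\,\mathbb E[\xi c]$ for a random $\Delta$-star $\xi$ and a random $c\in\mathbb B^T$, with error at most $CDN^{-3}$ in each round.

**The star.** Run independent races $(z,m)$ at scale $\Delta$ and $(z',m')$ at scale $2\Delta$. Put

$$j(t)=(z(t),z'(t)),\qquad \mu(t)=\tfrac12\min\{m(t),m'(t)\},\qquad h(t)=\min\{\Delta,(\mu(t)-\Delta)_+\}.$$

By (5), $\mu$ and $h$ are 1-Lipschitz, and $\mu(s)+\mu(t)\le\rho(s,t)$ whenever $j(s)\ne j(t)$.

Index columns by the labels $j(1),\dots,j(T)$, of which there are at most $T$. Let $\xi_t=h(t)\,\mathbf e_{j(t)}$ if $j(t)\ne j(0)$, and $\xi_t=0$ otherwise. Property 1 follows for equal labels because $h$ is Lipschitz, and for different labels because $h\le\mu$. If $\xi_t\ne0$, then $\mu(t)>\Delta$. So $t$ is farther than $\Delta$ from every point with a different label, including $0$. This is property 2.

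**Its mean.** We have $\mathbb P(\mu(t)>y)=e^{-3y/\Delta}$. Hence $\mathbb Eh(t)=\alpha\Delta$, where $\alpha=(e^{-3}-e^{-6})/3$. Since $h(t)$ is independent of $j(t)$,

$$v_t^\Delta-v_t^{2\Delta}=\mathbb E\,Y_t,\qquad Y_t:=\frac{h(t)}{\alpha\Delta}\big(u_{z(t)}-u_{z'(t)}\big).$$

Set $\Gamma=24L/\alpha$. Let $c_{(z,z')}=(u_z-u_{z'})/(24L\Delta)$ if this vector lies in $\mathbb B$, and $0$ otherwise. Then $\Gamma(\xi c)_t$ is always either $Y_t$ or $0$. It equals $Y_t$ when

$$\rho(t,z(t))\le8L\Delta,\qquad \rho(t,z'(t))\le16L\Delta,\qquad j(0)=(0,0).$$

Indeed, the first two conditions prevent truncation of the coefficient. The third ensures that $Y_t=0$ if $j(t)=j(0)$.

By (4), these conditions fail with probability at most $4N^{-3}$. Since $\|Y_t\|\le2D/\alpha$, the error is at most $CDN^{-3}$. Finally, the mean of a bounded random vector in a finite-dimensional space lies in the convex hull of its values. ∎

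## B Proofs for Section 4 (Dynamic regret in any normed space via static learners)

We use three published results.

- **Bernoulli theorem** [Bednorz and Latała, 2014]. Any $\mathcal S\subseteq\mathbb R^T$ with Rademacher complexity $\mathfrak R$ lies in a sum $\mathcal S_1+\mathcal S_2$, where $\sup_{x\in\mathcal S_1}\|x\|_1\le C\mathfrak R$ and $\mathcal S_2$ has Gaussian width at most $C\mathfrak R$.
- **Sudakov minoration** [Ledoux and Talagrand, 1991, Theorem 3.18]. A set of Gaussian width $w$ is covered by $\exp(Cw^2/\delta^2)$ Euclidean balls of radius $\delta$.
- **Uniform covers** [Alon et al., 1997, Lemma 3.5]. Let $0<\delta<1$. If a subset of $[0,1]^T$ does not $\delta/4$-shatter more than $m$ coordinates, it is covered by $\exp\big(C(1+m)\ln^2(2T/\delta)\big)$ sup-norm balls of radius $\delta$.

### B.1 Proof of Lemma 3

First let $\ell=0$. The zero matrix is a star, and $d(\xi,0)\in\mathcal S$. So $\|d(\xi,0)\|_2\le\sqrt2\,\mathfrak R$ by Khintchine's inequality, and $\|d(\xi,0)\|_\infty\le D$.

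Now let $\ell\ge1$. Any partition of $\mathcal S$ induces a partition of the stars, according to the cells that contain $x^1(\xi),\dots,x^k(\xi)$. This multiplies the logarithm of the number of cells by at most $k\le CL$. Let $\xi^\ell$ be a fixed representative of the cell of $\xi$.

For (a), fix a decomposition $x=x'+x''\in\mathcal S_1+\mathcal S_2$ of each $x\in\mathcal S$. Partition $\mathcal S_2$ into $\exp(C4^\ell)$ cells of Euclidean diameter at most $2^{-\ell}\mathfrak R$, and classify $x$ by the cell of $x''$. Within a cell,

$$|x-y|\le|x'-y'|+|x''-y''|,\qquad \|x'-y'\|_1\le C\mathfrak R,\qquad \|x''-y''\|_2\le2^{-\ell}\mathfrak R.$$

Averaging over the $k$ sequences in Lemma 1 gives the claim.

For (b), note that $\mathcal S\subseteq[-D,D]^T$ does not $\delta$-shatter more than $\mathfrak F^2/\delta^2$ rounds. Rescale and apply the uniform cover, using $\ell\le J$ and $\mathfrak F\ge D$. This partitions $\mathcal S$ into $\exp(CL^24^\ell\mathfrak F^2/D^2)$ cells of sup-norm diameter at most $2^{-\ell}D$. Apply Lemma 1. ∎

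### B.2 Proof of Lemma 4

Let $\hat y_t^\zeta=\tanh(\lambda a_t^\zeta)\,y_t^\zeta/a_t^\zeta$, read as zero if $a_t^\zeta=0$. Its norm is less than one. Start from $Z_0^\zeta=\epsilon'/|\mathcal E|$, and set

$$w_t=\sum_\zeta Z_{t-1}^\zeta\,\hat y_t^\zeta,\qquad Z_t^\zeta=Z_{t-1}^\zeta\big(1-\langle g_t,\hat y_t^\zeta\rangle\big).$$

Then $0<Z_t^\zeta\le2Z_{t-1}^\zeta$, which gives the norm bound. Also $\sum_t\langle g_t,w_t\rangle=\epsilon'-\sum_\zeta Z_T^\zeta\le\epsilon'$.

For $|s|\le a$, convexity gives $e^{-\lambda s}\le\cosh(\lambda a)\big(1-\frac sa\tanh(\lambda a)\big)$. Therefore

$$Z_T^\zeta\ \ge\ \frac1\lambda\ln(\lambda Z_T^\zeta)\ \ge\ \frac1\lambda\ln\frac{\lambda\epsilon'}{|\mathcal E|}-\sum_t\langle g_t,y_t^\zeta\rangle-\frac1\lambda\sum_t\ln\cosh(\lambda a_t^\zeta).$$

Combine this with $\sum_t\langle g_t,w_t\rangle\le\epsilon'-Z_T^\zeta$. ∎

## C Proofs for Section 5 (Recovering and Extending Known Guarantees)

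### C.1 Proof of Corollary 3

*Time term in (a).* Projected gradient descent on $[-D,D]$ has regret at most $C\sqrt{TDP}$ [Zinkevich, 2003]. By Theorem 1, this bounds $\mathfrak R$.

Conversely, split $[T]$ into $m=\lfloor P/D\rfloor$ blocks of length at least $\lfloor T/m\rfloor$. Every sequence that equals $0$ or $D$ on each block is admissible. So $\mathfrak R\ge\frac D2m\sqrt{\lfloor T/m\rfloor/2}\ge\sqrt{TDP}/C$.

*Geometry term in (a).* Take $m$ sets that are $\Delta$-separated. Then $\Delta\le D$. Walking around the spanning tree shows that $m\Delta\le2M$. With $n=\lceil TD/M\rceil$, Lemma 2(c) gives

$$\Delta\sum_jr(|B_j|)\le\Delta\,(m+T/n)\,r(n)\le3M\,r(n).$$

Conversely, the pseudometric $\rho(s,t)=\min\{D,|s-t|M/T\}$ is admissible. Put $n'=\lceil TD/(2M)\rceil$, so that $n/2\le n'\le TD/M$ and $2n'\le N$. Consider the blocks $\{(2j-1)n',\dots,2jn'-1\}$ for $1\le j\le\lfloor N/(2n')\rfloor$. They are $D/2$-separated, and there are at least $T/(4n')$ of them. Hence $W\ge M\,r(n')/8\ge M\,r(n)/16$. Theorem 2 now proves (a).

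*Part (b).* By Cauchy–Schwarz, the class lies in that of (a) with $M=P$, which is the class of path-length at most $P$. There, the geometry term dominates the time term up to a constant, because $r(n)\ge\sqrt{n/2}$. For the lower bound, the pseudometric above with $M=P$ has squared path-length at most $P^2/T$. ∎

### C.2 Proof of Proposition 2

The lower bound is proved as in Theorem 1. For the upper bound, we lift Cover's algorithm along a Gaussian direction.

**The scalar learner.** Let $H(s)=\sup_{x\in\mathcal S}\langle-s,x\rangle$, and let $H_t(s_{1:t})=\mathbb E\,H(s_{1:t},\sigma_{t+1:T})$. On scalar losses $s_t\in[-1,1]$, play

$$x_t=\tfrac12\big[H_t(s_{1:t-1},-1)-H_t(s_{1:t-1},1)\big].$$

Convexity gives $s_tx_t+H_t\le H_{t-1}$, so the regret against $\mathcal S$ is at most $H_0=\mathfrak R$. Also $|x_t|\le\sup_{y\in\mathcal S}\|y\|_\infty\le\mathfrak R$.

**The lift.** Let $\gamma$ be a standard Gaussian vector in $X$, and let $\Lambda^2=2\ln(2(n+T)T^2)$. Let $x_t(\gamma)$ be the scalar play on the losses $\langle g_t,\gamma\rangle/\Lambda$, clipped to $[-1,1]$. Play $w_t=\Lambda\,\mathbb E[x_t(\gamma)\gamma]$. Then $R_T(u)=\mathbb EY$, where

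$$Y=\sum_t\langle g_t,\gamma\rangle\big(\Lambda x_t(\gamma)-\langle u_t,\gamma\rangle\big).$$

Take a union bound over the $T$ vectors $g_t$ and the $n$ vectors $\sum_ta_t^iu_t$. With probability at least $1-T^{-2}$, no clipping occurs and $(\langle u_t,\gamma\rangle/\Lambda)_t\in\mathcal S$. On this event $Y\le\Lambda^2\mathfrak R$.

In particular, $|\langle u_t,\gamma\rangle|\le\Lambda\mathfrak R$ with probability at least $3/4$, which forces $\|u_t\|\le\Lambda\mathfrak R$. Hence $(\mathbb EY^2)^{1/2}\le3T\Lambda\mathfrak R$. By Cauchy–Schwarz, the complementary event contributes at most $3\Lambda\mathfrak R$ to $\mathbb EY$.

Sampling $\gamma$ and the future signs afresh in each round gives the unbiased estimate, as in random playout [Rakhlin et al., 2012]. ∎

### C.3 Proof of Proposition 3

The construction is a random tree code [Schulman, 1996]. Divide time into $m$ phases, each made of $m$ slots of $m$ rounds. For each sign string $\tau$ of length $i-1<m$, form a set $E_\tau$ by choosing one round uniformly from each slot of phase $i$. All choices are independent. For $\tau\in\{\pm1\}^m$, put

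$$E(\tau)=\bigcup_iE_{\tau_{<i}},\qquad A(\tau)=\bigcup_{i:\ \tau_i=-1}E_{\tau_{<i}}.$$

Suppose $\tau$ and $\tau'$ first differ at position $i$. The number of rounds shared by $E(\tau)$ and $E(\tau')$ after phase $i$ is binomial with mean at most $m$. It exceeds $6m$ with probability at most $2^{-6m}$. There are at most $4^m$ pairs, so we can fix the sets such that this never happens.

Let the budget consist of the pseudometrics of the sequences $\mathbf 1_{A(\tau)}$. Then $\mathcal S=\{c\,\mathbf 1_{A(\tau)}:|c|\le1,\ \tau\in\{\pm1\}^m\}$.

In phase $i$, the adversary plays random signs on $E_{\tau_{<i}}$ and zero elsewhere. It sets $\tau_i=-1$ exactly when these signs have a negative sum. The learner's expected loss is zero, and the comparator $\mathbf 1_{A(\tau)}$ gains at least $\sqrt{m/8}$ per phase in expectation. So some outcome has regret at least $m^{3/2}/\sqrt8$.

For any outcome, $g$ has support $E(\tau)$. Every set $A(\tau')\cap E(\tau)$ is the disjoint union of an initial segment of $A(\tau)$, at most one block $E_{\tau_{<i}}$, and at most $6m$ further rounds. We bound the expected largest absolute sum of fresh signs over each part:

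- initial segments contribute at most $2m$, by Doob's inequality;
- blocks contribute at most $(\sum_i|E_{\tau_{<i}}|)^{1/2}=m$;
- the further rounds contribute at most $6m$.

The total is at most $9m$. ∎

## D Supporting Lemmas

### D.1 Proof of Lemma 2

The static regret equals $\sum_t\langle g_t,w_t\rangle+\|\sum_tg_t\|_*$. Define $U_n(\theta)=\|\theta\|_*$ and

$$U_{i-1}(\theta)=\min_w\max_g\big\{\langle g,w\rangle-\psi(g)+U_i(\theta+g)\big\}.$$

In (a), $\psi$ is zero on the dual unit ball and $+\infty$ outside it. In (b), $\psi(g)=\|g\|_*^2/2$.

Each $U_i$ is 1-Lipschitz. So $w=0$ gives a value of at most $U_i(\theta)+1$ in (a), and at most $U_i(\theta)+1/2$ in (b). If $\|w\|>2$, a gradient aligned with $w$ gives strictly more: take it of norm $1$ in (a), and of norm $\|w\|-1$ in (b). Hence the minimum is attained with $\|w\|\le2$. The minimizers and maximizers define optimal strategies for the two players. This proves (a), with $r(n)=U_0(0)$.

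In (b), write $q=U_0(0)$. A single nonzero gradient shows that $q\ge1/2$. The inequality $\kappa\sqrt V-V/2\le\kappa^2/2$ shows that $q\le\kappa(n)^2/2$. The optimal learner, fed $\eta g_t$, has regret at most $q/\eta+\eta V_t/2$ on every prefix, because the adversary could continue with zeros.

We remove the tuning by doubling. Play zero while $V_{t-1}=0$, which costs at most $\sqrt{V_n}$. For $i\in\mathbb Z$, let epoch $i$ consist of the rounds with $4^{i-1}<V_{t-1}\le4^i$. In it, run a fresh copy with $\eta=2^{-i}\sqrt q$.

All rounds of the epoch but the last cost at most $\frac32\,2^i\sqrt q$ together. The last costs at most $3\|g_t\|_*$. This is at most $3\cdot2^{i'}$ if epoch $i'$ follows, and at most $3\sqrt{V_n}$ otherwise. Every epoch has $2^i<2\sqrt{V_n}$, so the total regret is at most $C\sqrt{qV_n}$.

Thus $2q\le\kappa(n)^2\le Cq$. The doubling learner and the optimal adversary of the penalized game prove (b).

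For (c), monotonicity follows by padding with zero gradients. Subadditivity follows by restarting, together with Cauchy–Schwarz in the case of $\kappa^2$. Random signs along one direction give $r(n)\ge\sqrt{n/2}$. ∎
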